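# Choice titration without forced trials can be exactly unbiased or can fail to settle

Claude

*Autonomous unpublished manuscript*

## Abstract

Most choice titration experiments include forced trials, which keep the subject informed about an option it has stopped choosing. We ask what happens when they are left out, as in the procedure of Lea (1976). For a learner with hyperbolic utility, an exponentially weighted memory and a generalized matching choice function, geometrically adjusted delays are always stable. Geometrically adjusted amounts pass through three regimes. Below a first critical step size the amount is stable. Above it, the amount spends a vanishing fraction of the experiment in any fixed range. Above a second, its swings grow exponentially even on a logarithmic scale. We give exact formulas for both critical steps, the second for almost all parameter values, and we prove that forced trials remove the instability. We also show that averaging the delay only over trials on which the adjusting option is chosen eliminates the titration bias of a matching subject that relies on its last sample. The hyperbola is the only discount function for which this holds whatever steps are used.

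## Introduction

An animal that has been disappointed by an option tends to avoid it, and while avoiding it learns nothing more about it. This is known as the hot stove effect (Denrell & March, 2001; Denrell, 2007). It takes an unusual form in a titration experiment, where the subject chooses repeatedly between a fixed standard option and an adjusting option. Each refusal of the adjusting option makes that option better, but the subject cannot know this until it tries the option again.

Most procedures follow Mazur (1984) and prevent such ignorance with forced trials. Steele-Feldman and Anderson (2013) used this feature to represent titration as a birth-death process. They proved that for many learners that remember only their last sample, the mean adjusting value is a biased estimate of the utility equivalence point. They studied longer memories by simulation. They also discussed the experiment of Lea (1976), which had no forced trials and whose test phase showed no bias. They suggested that Lea's response measure was responsible, since it used only trials on which the adjusting option was chosen. They did not analyze his procedure, and replaced it with Mazur's blocks in their computations.

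To our knowledge no existing theory covers this case. The classical analysis of up-and-down designs takes each response to depend on the current stimulus alone (Dixon & Mood, 1948; Derman, 1957; Oron, 2008). Cardinal, Daw, Robbins and Everitt (2002) examined the dynamics of Mazur's task through data and simulation. Recent results on two-timescale stochastic approximation allow a second variable, such as a memory, but concern small steps (Lamouri, Baudry, & Gast, 2026; Madhusudanarao & Singh, 2026). The first of these assumes that the process stays in a compact set.

In this paper we determine when titration can do without forced trials. Our main result is an exact phase diagram for adjusting amounts, at arbitrary step sizes and learning rates. Successive swings of the amount are multiplied by a random factor, and the two critical steps are those at which its mean and its geometric mean equal one. MacPhee, Menshikov, Petritis and Popov (2007, 2008) found a classification of this kind for queues with randomly regenerated parameters. Here the factor is produced by the subject's own choices, and most of the work lies in identifying it. We also show that Lea's choice of trials can cancel the titration bias exactly.

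The next section specifies the learning models. We then describe the procedures and state the results for delays and for amounts. All proofs are in the Appendix.

# Reinforcement Learning Models

## Modeling Framework

We use the three-part framework of Steele-Feldman and Anderson (2013).

### Utility functions

Unless stated otherwise, the utility function (UF) is hyperbolic: an amount $A$ after a delay $d$ has utility $A/(1+\alpha d)$, with $\alpha>0$. We write $U(\tau)$ for the utility of the adjusting option when the titrating dimension equals $\tau$, and $U(s)$ for that of the standard. The utility equivalence point $\tilde\tau>0$ satisfies $U(\tilde\tau)=U(s)$.

### Estimators

The standard never changes, and we take its estimator to be $U(s)$. Let $V$ be the estimator for the adjusting option, divided by $U(s)$. When that option delivers a reward of relative utility $u=U(\tau)/U(s)$, the exponentially weighted moving average (EWMA) makes the update

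$$V\leftarrow(1-m)V+mu,\qquad 0<m\le1. \tag{1}$$

Otherwise $V$ is unchanged. The case $m=1$ is the last sample estimator (LSE).

For adjusting delays we also consider a *delay-averaging* subject, which averages the delays and then applies the UF. Its update is $1/V\leftarrow(1-m)/V+m/u$.

### Choice functions

We describe a choice function (CF) by the odds $\omega=P_S/P_J$ of choosing the standard over the adjusting option. Unless stated otherwise we use generalized matching (Baum, 1974):

$$\omega=V^{-k},\qquad k=1/\gamma>0. \tag{2}$$

The matching CF has $\gamma=1$, and smaller values of $\gamma$ give sharper preferences.

# Analyzing Titration Experiments

## Lea's Titration Procedure

The adjusting value moves on a *ladder* of values $\tau_x$, ordered so that utility increases with the *level* $x$. Levels lie in $x_0+\mathbb Z$ for some $x_0\in[0,1)$. Under symmetric geometric adjustments with factor $\delta\in(0,1)$, put $\beta=\log(1/\delta)$. Then $\tau_x=\tilde\tau e^{\beta x}$ for amounts and $\tau_x=\tilde\tau e^{-\beta x}$ for delays, so the relative utility at level $x$ is

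$$u(x)=e^{\beta x}\quad\text{(amounts)},\qquad u(x)=\frac{1+\alpha\tilde\tau}{1+\alpha\tilde\tau e^{-\beta x}}\quad\text{(delays)}. \tag{3}$$

In *Lea's procedure* every trial is a choice. An adjusting choice lowers the level by one, and a standard choice raises it by one. Number the adjusting choices $n=0,1,\dots$. Let $X_n$ be the level at choice $n$, and let $V_n$ and $\omega_n$ be the estimator and the odds just after it. The odds stay fixed until the next adjusting choice, so the number $G_n$ of intervening standard choices is geometric with mean $\omega_n$:

$$X_{n+1}=X_n-1+G_n,\qquad \Pr(G_n\ge g\mid\text{past})=\Big(\frac{\omega_n}{1+\omega_n}\Big)^{g}. \tag{4}$$

We regard $(X_0,V_0)$ as given.

In *Mazur's procedure* each block has at least one forced trial with each option, followed by two choice trials. The level falls if both choices are adjusting, rises if both are standard, and otherwise stays put.

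## Titration Bias: Adjusting Delays

Call the average of $\tau$ over adjusting choices the *chosen mean*. Averaging over one type of response goes back to Dixon and Mood (1948).

The first theorem allows any UF, CF and ladder. Let $\omega(\tau)$ be the odds of an LSE subject whose last sampled delay was $\tau$. Assume that $\omega$ is positive, continuous and strictly increasing, with $\omega(\tilde\tau)=1$.

**Theorem L.1.** Suppose that the subject uses the LSE and that the level has a stationary distribution, under either procedure. Then the stationary distribution $\nu$ of the level at adjusting choices satisfies

$$\sum_x\nu_x\,\omega(\tau_x)=1. \tag{5}$$

The bias $\sum_x\nu_x\tau_x-\tilde\tau$ is zero if $\omega$ is affine, negative if $\omega$ is strictly convex, and positive if $\omega$ is strictly concave. If it is zero on every ladder that has a stationary distribution, then $\omega$ is affine.

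Under matching, $\omega(\tau)=U(s)/U(\tau)$. This is affine exactly when $U$ is hyperbolic, including the limiting case $U\propto1/\tau$. For the same subject, the usual mean over all of Mazur's blocks is strictly too large.

The next theorem establishes stability and allows longer memories.

**Theorem L.2.** Under Lea's procedure with geometric delays, $\sup_n E X_n^2<\infty$ for all $\delta$, $m$ and $\gamma$ and for both estimators. Let $\gamma=1$, and let $\bar\tau_N$ be the chosen mean over choices $1,\dots,N$.

(a) With the LSE, or with delay averaging at any learning rate, $\bar\tau_N\to\tilde\tau$ almost surely and $E\bar\tau_N-\tilde\tau=O(1/N)$.

(b) With the EWMA of Eq. (1), $\liminf\bar\tau_N\ge\tilde\tau$ almost surely.

With the LSE, the moment bound makes the irreducible chain $X_n$ positive recurrent, so Theorem L.1 applies. The bias of the chosen mean therefore has the sign of $\gamma-1$ at every step size.

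## Longer Memories: Adjusting Amounts

For amounts, Eq. (4) shows that the next sampled amount has infinite expectation whenever $\omega_n/(1+\omega_n)\ge\delta$. The arithmetic mean is therefore of little use, and we ask whether the level settles at all. Let $0<m<1$ and define

$$\lambda=\log\frac1{1-m},\qquad \rho=e^{k\lambda},\qquad c=\frac\beta\lambda-1.$$

We say that a *swing* begins at choice $n$ if $X_{n-1}<0$, $V_{n-1}\le1$ and $X_n\ge0$. Its *height* is $X_n$, and $H_j$ denotes the height of swing $j$.

The following heuristic shows how swings can grow. A swing of height $H$ leaves the estimator near $e^{\beta H}$. Forgetting this takes about $\beta H/\lambda$ adjusting choices, each of which lowers the level. If $c>0$, the level is then about $cH$ below the equivalence point. The odds next grow by a factor $\rho$ with each disappointing sample, and the subject refuses the adjusting option for longer and longer runs. The run that brings the level back overshoots, by $(\rho-1)cH$ on average, because the subject cannot see that the option has recovered.

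Define the critical steps and the growth rate by

$$\beta_1=\frac{\lambda\rho}{\rho-1},\qquad \beta_2=\lambda\big(1+\rho^{\mathcal L-1/2}\big),\qquad \mathcal L=\sum_{i\ge1}\frac1{\rho^i-1}, \tag{6}$$

$$\Lambda=\log\frac{\beta-\lambda}{\beta_2-\lambda}=\log c+\big(\tfrac12-\mathcal L\big)\log\rho\qquad(c>0). \tag{7}$$

**Theorem L.3.** Under Lea's procedure with geometric amounts and $0<m<1$, we have $\beta_1<\beta_2$, and the following hold.

(a) If $\beta<\beta_1$, there are $C,\varepsilon>0$ such that for all $N,L\ge1$, the expected fraction of the first $N$ adjusting choices with $|X_n|>L$ is at most $CL^{-\varepsilon}$.

(b) If $\beta>\beta_1$, then for every $L$ the fraction of adjusting choices with $|X_n|\le L$ tends to zero almost surely.

(c) Suppose that $\beta/\lambda$ is irrational. If $\beta_1<\beta<\beta_2$, then almost surely $H_j<1$ infinitely often. If $\beta>\beta_2$, then almost surely $j^{-1}\log H_j\to\Lambda>0$.

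(d) Suppose that $\beta>\beta_1$ and $\beta/\lambda$ is rational. Almost surely, $H_j<1$ infinitely often if $\Lambda<-\frac12\log\rho$, and $H_j\to\infty$ if $\Lambda>\frac12\log\rho$.

The same subject is always stable when forced trials are present.

**Theorem M.1.** Under Mazur's procedure with geometric amounts, for all $\delta$, $\gamma$ and $0<m<1$, there is $\theta>0$ such that the level $X_N$ in block $N$ satisfies $\sup_N Ee^{\theta|X_N|}<\infty$.

## Magnitude of the Critical Steps

We always have $\beta_1>\gamma$, and $\beta_1\to\gamma$ as $m\to0$. Lea's procedure is therefore stable at every learning rate in $(0,1)$ exactly when $\delta\ge e^{-\gamma}$.

The classical expansion $t\sum_i(e^{it}-1)^{-1}=\log(1/t)+0.5772\ldots+o(1)$, in which the constant is Euler's, gives $\beta_2\to1.781\ldots\times\gamma$ as $m\to0$. Some values from Eq. (6) are:

| $\gamma$ | $m$ | Unstable for $\delta$ below | Swings diverge for $\delta$ below |
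|---|---|---|---|
| 1 | 0.5 | 0.250 | 0.112 |
| 1 | $\to0$ | 0.368 | 0.168 |
| 0.1 | 0.067 | 0.871 | 0.804 |
| 0.1 | $\to0$ | 0.905 | 0.837 |

A matching subject is destabilized only by very large steps. For a slow learner with sharp preferences, steps of 10% can be enough.

## Discussion

Lea's experiment differed from Mazur's in its response measure and in its lack of forced trials, and the two differences have separate effects.

Restricting the average to adjusting choices removes the bias of a hyperbolic, matching, last sample subject under either procedure. This supports the suggestion of Steele-Feldman and Anderson (2013) that the measure mattered, and the chosen mean can be computed from existing records. Lea reported medians, however, so our result does not by itself explain his data.

Forced trials matter for stability. Between the two critical steps, an experiment without them returns repeatedly to small swings, although the level spends almost all of its time far from the equivalence point. A stability criterion based on a short stretch of trials could therefore mislead. Theorem L.3 uses only the form $u(x)=e^{\beta x}$, so it also covers delays when $U\propto1/\tau$, and power UFs after rescaling $\beta$.

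Our models have no floor or ceiling on the amount, whereas a real apparatus has both. We have not decided the boundary cases $\beta=\beta_1$ and $\beta=\beta_2$. For rational $\beta/\lambda$ we locate the second transition only within the band in part (d).

# Appendix

Constants $C$ may depend on the model parameters and the initial state, and may change from line to line. The history through adjusting choice $n$ is $\mathcal F_n$, and $\|\cdot\|_r$ is the $L^r$ norm.

A geometric variable $G$ with mean $\omega$ is memoryless and satisfies

$$\Pr(G\ge g)\ge e^{-g/\omega},\qquad \Pr(G=g)\le\frac1\omega,\qquad \Pr(G=0)\ge e^{-\omega},\qquad Ez^G=\frac1{1+\omega(1-z)}\quad(|z|\le1). \tag{8}$$

If $\omega<\omega'$, each point probability under mean $\omega'$ is at least $\omega/\omega'$ times that under mean $\omega$. The two laws are thus within $1-\omega/\omega'$ in total variation.

## Adjusting Delays

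**Proof of Theorem L.1.** Put $p_x=1/(1+\omega(\tau_x))$ and $q_x=1-p_x$. In Lea's procedure, equating the flows across the cut between $x-1$ and $x$ gives

$$\nu_xp_x=\sum_{y<x}\nu_yq_y^{\,x-y+1},\qquad\text{that is,}\qquad \nu_x=\sum_{y\le x}\nu_yq_y^{\,x-y+1}.$$

Summing over $x$ gives Eq. (5).

In Mazur's procedure, let $\pi$ be stationary across blocks. The mean step $\sum\pi_x(q_x^2-p_x^2)=\sum\pi_x(q_x-p_x)$ is zero. Hence $\sum\pi_xp_x=\frac12$ and $\nu_x=2\pi_xp_x$, which again gives Eq. (5).

The statements about signs follow from Jensen's inequality. So does the remark about the mean over all blocks, because $1/(1+\omega)$ is strictly convex and decreasing when $\omega$ is affine.

For the converse, fix $\tau'<\tilde\tau<\tau''$. Take a ladder whose values are within $\eta$ of $\tau'$ for $x\ge0$, and within $\eta$ of $\tau''$ for $x<0$. For small $\eta$ the drift points uniformly toward zero and the steps have bounded variance. Foster's criterion with the function $x^2$ then gives a stationary distribution. Letting $\eta\to0$ along a subsequence, Eq. (5) and zero bias give a weight $t$ with

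$$t\,\omega(\tau')+(1-t)\,\omega(\tau'')=1,\qquad t\tau'+(1-t)\tau''=\tilde\tau.$$

The points of the graph of $\omega$ above $\tau'$, $\tilde\tau$ and $\tau''$ are therefore collinear. Since $\tau'$ and $\tau''$ are arbitrary, $\omega$ is affine. ∎

**Proposition 1.** Let $X_n$ be adapted, with $X_0$ fixed and $X_{n+1}\ge X_n-1$. Suppose there are $b$, $\theta>0$, $\kappa\in(0,1)$ and $\mathcal F_t$-measurable integers $j_t\ge0$ such that $\sup_tE(e^\theta/\kappa)^{j_t}<\infty$ and

$$E[e^{-\theta(X_{n+1}-X_n)}\mid\mathcal F_n]\le\kappa\quad\text{whenever }X_t,\dots,X_n\le b\text{ and }n\ge t+j_t.$$

Then $\sup_nEe^{-\theta X_n}<\infty$.

**Proof.** On $\{X_n\le b\}$, let $t$ be the start of the current stay in $(-\infty,b]$. Then $X_t\ge\min(X_0,b-1)$. The contribution of a given $t$ to $Ee^{-\theta X_n}$ is at most $C\kappa^{n-t}E(e^\theta/\kappa)^{j_t}$. Sum over $t$. ∎

**Proof of Theorem L.2.** By the inequality between harmonic and arithmetic means, both estimators satisfy

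$$V_n\le(1-m)V_{n-1}+mu(X_n),\qquad \frac1{V_n}\le\frac{1-m}{V_{n-1}}+\frac m{u(X_n)}. \tag{9}$$

*Low levels.* The function $u$ is bounded and tends to zero at $-\infty$. If $b$ is sufficiently negative, a fixed number of choices below $b$ therefore makes $\omega_n$ as large as we please. By Eq. (8), Proposition 1 applies for every $\theta$, with constant $j_t$.

Since $1/u(x)\le1+e^{-\beta x}$, Eq. (9) and Minkowski's inequality show that every moment of $1/V_n$, $\omega_n$ and $G_n$ is bounded in $n$. Write

$$X_N-X_0=\sum_{n<N}(\omega_n-1)+M_N,\qquad M_N=\sum_{n<N}(G_n-\omega_n). \tag{10}$$

Here $M_N$ is a martingale, and Burkholder's inequality gives $\|M_N-M_t\|_8\le C(N-t)^{1/2}$.

*High levels.* Suppose $X_N\ge1$. Let $t<N$ be the last time with $X_t<1$, or $t=0$ if there is none. For $t\le n\le N$, Eq. (9) gives $1/V_n\le(1-m)^{n-t}/V_t+1/u(1)$. As $u(1)>1$, there is $\varepsilon>0$ with

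$$\omega_n\le1-\varepsilon+C(1-m)^{k(n-t)}\omega_t.$$

Hence $X_N\le R_t-\varepsilon(N-t)$, where $R_t=C+C\omega_t+M_N-M_t$. For each fixed $t$, writing $j=N-t$,

$$E\big[(R_t-\varepsilon j)_+^2\big]\le\frac{ER_t^8}{(\varepsilon j)^6}\le\frac C{j^2}.$$

Summing over $t$ bounds $E(X_N)_+^2$, so $\sup_NEX_N^2<\infty$.

*The chosen mean.* Now $X_N/N$ and $M_N/N$ tend to zero almost surely. By Eq. (10), the average of the $\omega_n$ tends to 1 and has expectation $1+O(1/N)$.

For $\gamma=1$, define $\tau_n^*$ by $\omega_n=(1+\alpha\tau_n^*)/(1+\alpha\tilde\tau)$. The average of the $\tau_n^*$ then converges to $\tilde\tau$ in both senses. By Eq. (9),

$$\sum_{n=1}^N\tau_{X_n}\ge\sum_{n=1}^N\tau_n^*+\frac{1-m}m(\tau_N^*-\tau_0^*),$$

with equality for the LSE and for delay averaging. Since $\tau_N^*$ has bounded moments, (a) and (b) follow. ∎

## Adjusting Amounts

Shift time so that a swing begins at $n=0$ with height $H$, and put $Q=\omega_{-1}\ge1$. By memorylessness, $H-x_0$ is geometric with mean $Q$, given $Q$ and the earlier history. Also

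$$V_0=(1-m)Q^{-\gamma}+me^{\beta H}\le e^{\beta H}.$$

Let $\sigma$ be the first time with $X_\sigma<0$ and $V_\sigma\le1$, and put $D=-X_\sigma$. Let $T>\sigma$ be the next time with $X_T\ge0$. We call $0\le n<\sigma$ the *descent* and $\sigma\le n<T$ the *ascent*. The next swing begins at $T$, with $Q'=\omega_{T-1}$. The successive values $Q_j$ form a Markov chain on $[1,\infty)$.

Equation (1) gives the following facts. At all times $V_n\ge me^{\beta X_n}$ and $\omega_{n+1}\le\rho\,\omega_n$. During the descent $V_n\ge m$, and during the ascent $\omega_n\ge1$.

**Proposition 2.** Given $H$ and $Q$,

$$\|\sigma\|_2\le C(1+H),\qquad \|D\|_2\le c_+H+C\log(2+H).$$

The number of $n<\sigma$ with $G_n>0$ has a geometric tail, uniformly in $H$ and $Q$.

**Proof.** Call $G_n>0$ an interruption, and let $\mu=\min(\beta,\lambda)$. Along an uninterrupted path,

$$V_{n+j}\le V_n\sum_{i=0}^je^{-\lambda(j-i)-\beta i}\le(j+1)e^{-\mu j}V_n. \tag{11}$$

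Such a path with initial estimator $v$ starts at a level at most $\beta^{-1}\log(v/m)$. It therefore ends the descent within

$$f(v)=\mu^{-1}\log_+v+C\log(2+\log_+v)$$

steps. Applying Eq. (11) backward from the last time with $V_n\ge y$ shows that the odds at all such times sum to at most $Cy^{-k}$.

Taking $y=m$ and using Eq. (8), the descent finishes without further interruption with probability at least some $p>0$, from any state. This gives the geometric tail.

For general $y$, the probability that the next interruption occurs while $V_n\ge y$ is at most $Cy^{-k}$. After it, $V_{n+1}\le V_n(1+e^{\beta G_n})$, where $G_n-1$ is geometric with mean at most $m^{-k}$. The probability that there is a next interruption and that it leaves $\log V>t$ is thus at most $Ce^{-t/C}$.

The stretch following the $i$th interruption consequently has length at most $C(1-p)^{(i-1)/2}$ in $L^2$. Hence $\sigma\le f(V_0)+R$ with $\|R\|_2\le C$. Now use $V_0\le e^{\beta H}$, $\beta/\mu=1+c_+$ and $D\le\sigma-H$. ∎

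**Proposition 3.** Given $\mathcal F_\sigma$, we have $\|T-\sigma\|_r\le C_r\log^2(2+D)$ for every $r$, and $\|Q'\|_2\le C(1+D)$.

**Proof.** Choose $B\ge1$ so that $\exp(-\beta Bv^{-k})\le v/2$ for $0<v\le1$. Call a time in the ascent *good* if $|X_n|\le B\omega_n$. Ending the ascent takes at most $|X_n|+2$ standard choices, so at a good time it ends with probability at least $e^{-B-2}$.

At any other time $e^{\beta X_n}\le V_n/2$, and Eq. (1) gives

$$V_n\le\frac{1-m}{1-m/2}\,V_{n-1}.$$

Over consecutive times that are not good, the odds thus grow geometrically from a value of at least 1, while staying below $|X_n|\le D+n-\sigma$. Within the first $t$ steps of the ascent, such a string has length at most $C\log(2+D+t)$. Counting good times gives

$$\Pr(T-\sigma>t)\le Ce^{-\sqrt t/C}\qquad\text{for }t\ge\log^2(2+D),$$

which proves the first claim.

Next, note that $\omega_\sigma\le\rho m^{-k}$, and take $y\ge\rho^4m^{-k}(1+D)$. If $Q'>y$, the odds first exceed $y\rho^{-3}$, $y\rho^{-2}$ and $y\rho^{-1}$ at three distinct times, and the ascent fails to end at each of them. By Eq. (8), each failure has conditional probability at most $(|X_n|+2)/\omega_n$. Thus

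$$\Pr(Q'>y)\le\Pr(T-\sigma>y^{1/8})+C\Big(\frac{D+y^{1/8}+2}y\Big)^3.$$

Multiplying by $2y$ and integrating gives $EQ'^2\le C(1+D)^2+E(T-\sigma)^{16}\le C(1+D)^2$. ∎

Both arguments also apply to the stretch before the first swing. Its length and $Q_1$ therefore have finite second moments, and there are infinitely many swings.

### The limiting multiplier

Let $Y$ and $Y_i$, $i\in\mathbb Z$, be independent exponential variables with mean 1. For real $\varphi$ define

$$J_\varphi=\min\Big\{j:\sum_{i\le j}\rho^{i-\varphi}Y_i>1\Big\},\qquad W_\varphi=\rho^{J_\varphi-\varphi},\qquad g(\varphi)=E\log W_\varphi.$$

By Markov's inequality, the lower tail of $J_\varphi$ is at most geometric. Its upper tail satisfies $\Pr(J_\varphi>j)\le\prod_{i\le j}\min(1,\rho^{\varphi-i})$. So $EW_\varphi$ and $g(\varphi)$ are finite.

**Proposition 4.** For every $\varphi$, $EW_\varphi=\rho-1$. The function $g$ is continuous with period 1, and it stays within $\frac12\log\rho$ of its mean

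$$\int_0^1g(\varphi)\,d\varphi=\big(\tfrac12-\mathcal L\big)\log\rho-E\log Y. \tag{12}$$

**Proof.** By memorylessness, $\sum_{i\le J_\varphi}\rho^{i-\varphi}Y_i$ has mean $1+EW_\varphi$. Since $\{J_\varphi\ge i\}$ is independent of $Y_i$, its mean is also

$$E\sum_{i\le J_\varphi}\rho^{i-\varphi}=\frac\rho{\rho-1}\,EW_\varphi.$$

Hence $EW_\varphi=\rho-1$.

The variable $J_\varphi$ is nondecreasing in $\varphi$ and almost surely continuous at each fixed $\varphi$. Also $J_{\varphi+1}$ has the law of $J_\varphi+1$. So $g$ is continuous and periodic, and $g(\varphi)+\varphi\log\rho$ is nondecreasing. Averaging over $[\varphi-1,\varphi]$ and $[\varphi,\varphi+1]$ gives the bound $\frac12\log\rho$.

Let $Z=\sum_{i\ge0}\rho^{-i}Y_i=Y_0+Z'/\rho$, where $Z'$ has the law of $Z$. Take $\varphi$ uniform on $[0,1]$. Summing over the values of $J_\varphi$, the density of $\log W_\varphi$ at $t$ is

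$$\frac{\Pr(e^tZ'/\rho\le1<e^tZ)}{\log\rho}=\frac{\Pr(t-\log\rho\le-\log Z<t)}{\log\rho}.$$

This is the density of $-\log Z$ plus an independent uniform variable on $[0,\log\rho]$. Thus $\int_0^1g=\frac12\log\rho-E\log Z$.

The variable $Z$ was studied by Dumas, Guillemin and Robert (2002) and by Bertoin, Biane and Yor (2004). We use a factorization from the latter paper, which is short to verify. Put $q=1/\rho$ and $I=\sum_{i\ge1}I_i$, where the $I_i$ are independent of each other and of $Z$, with $\Pr(I_i\ge j)=q^{ij}$. For integers $r\ge1$,

$$Eq^{rI}=\prod_{i\ge1}\frac{1-q^i}{1-q^{i+r}}=\prod_{i=1}^r(1-q^i).$$

Euler's identity gives, for $|t|<1$,

$$Ee^{tZ}=\prod_{i\ge0}\frac1{1-tq^i}=\sum_{r\ge0}\frac{t^r}{\prod_{i=1}^r(1-q^i)}.$$

So $q^IZ$ has moments $r!$, and hence has the law of $Y$. Since $EI=\mathcal L$, we get $E\log Z=E\log Y+\mathcal L\log\rho$, which proves Eq. (12). ∎

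### Large swings

Suppose that $c>0$, and put

$$a=\frac m{1-e^{\lambda-\beta}},\qquad n_*=\frac{\beta H+\log a}\lambda.$$

Let $\varphi(H)$ be the fractional part of $n_*+\log_\rho(cH)$.

**Proposition 5.** Let $c>0$. Given $H\ge1$ and $Q$, for every $\varepsilon>0$,

$$\Pr(Q'\le\varepsilon H)\le C(\varepsilon+H^{-1/4}). \tag{13}$$

If $H\to\infty$ and $\varphi(H)\to\varphi$, with $Q$ arbitrary, then $Q'/(cH)$ converges in law to $W_\varphi$.

**Proof.** We may assume that $H$ is large.

*An ideal swing.* Take independent geometric variables $\bar G_n$ with means

$$\bar\omega_n=\rho^{n-n_*}=(ae^{\beta H-\lambda n})^{-k},$$

and put $\bar X_n=H-n+\sum_{i<n}\bar G_i$. Let $n_1=\lceil(1+c/2)H\rceil$, and let $\bar T$ be the first $n>n_1$ with $\bar X_n\ge-H^{1/4}$. Consider four events.

1. All $\bar G_n$ with $n<n_1$ vanish. This fails with probability at most $C\rho^{-cH/2}$.
2. The $\bar G_n$ with $\bar\omega_n\le H^{1/2}$ total less than $cH/4$. By Markov's inequality, this fails with probability at most $CH^{-1/2}$. It implies $\bar\omega_{\bar T-1}>H^{1/2}$.
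3. No jump with $\bar\omega_n>H^{1/2}$ lands in $[-H^{1/4},0)$. By Eq. (8), this fails with probability at most $\sum(H^{1/4}+1)/\bar\omega_n\le CH^{-1/4}$.
4. We have $\bar\omega_{\bar T-1}\le H^3$. Failure requires $\bar G_n\le CH$ at the last $n$ with $\bar\omega_n\le H^3$, which has probability at most $CH^{-2}$.

When all four hold, $\bar X_{\bar T}\ge0$.

*Coupling.* In the real swing $V_n\ge me^{\beta H-\lambda n}$, so $\omega_n\le C\bar\omega_n$. Except with exponentially small probability, all $G_n$ with $n<n_1$ therefore vanish too. In that case

$$V_{n_1}=e^{-\lambda n_1}\Big[(1-m)Q^{-\gamma}+me^{\beta H}\sum_{i=0}^{n_1}e^{-(\beta-\lambda)i}\Big]=ae^{\beta H-\lambda n_1}\big(1+O(e^{-H/C})\big).$$

While the level remains below $-H^{1/4}$, later samples contribute at most $\exp(-\beta H^{1/4})$ to $V_n$ in total. While $\bar\omega_n\le H^3$, the main term $ae^{\beta H-\lambda n}$ is at least $H^{-3\gamma}$. Throughout this period, then, $|\omega_n/\bar\omega_n-1|\le H^{-3}$.

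The period has $O(H)$ steps. By the total variation bound, we can arrange that $G_n=\bar G_n$ throughout it, except with probability $O(H^{-2})$. So with probability at least $1-CH^{-1/4}$,

$$T=\bar T\qquad\text{and}\qquad Q'=\bar\omega_{\bar T-1}\big(1+O(H^{-3})\big).$$

*Conclusion.* If $\bar\omega_{\bar T-1}\le2\varepsilon H$, the jumps with $\bar\omega_n\le2\varepsilon H$ total at least $cH/4$. By Markov's inequality this has probability at most $C\varepsilon$, which proves Eq. (13).

Put $n_2=\lfloor n_*+\log_\rho(cH)\rfloor$. Then $\bar\omega_{n_2+i}=cH\rho^{i-\varphi(H)}$ and $(n_2-H)/(cH)\to1$. Each $\bar G_{n_2+i}/(cH)$ converges in law to $\rho^{i-\varphi}Y_i$, and the terms with $i<-M$ have total mean $O(\rho^{-M})$. Jointly for finitely many $j$, we obtain

$$\frac{\bar X_{n_2+j+1}}{cH}\ \Rightarrow\ -1+\sum_{i\le j}\rho^{i-\varphi}Y_i.$$

These limits have no atoms, and the bound $C\varepsilon$ above controls early crossings. Hence $\bar T-1-n_2\Rightarrow J_\varphi$, as required. ∎

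**Proposition 6.** The following hold, with expectations and probabilities conditional on $Q$ alone.

(a) $E(Q'/Q)^2\le C$ and $E(T/Q)^2\le C$. As $Q\to\infty$, $E(Q'/Q)\to c_+(\rho-1)$.

(b) If $c>0$, then $E(Q/Q')^{1/5}\le C$, and $\inf_Q\Pr(Q'>K)>0$ for every $K$.

(c) If $c>0$, all limit points of $E\log(Q'/Q)$ as $Q\to\infty$ lie within $\frac12\log\rho$ of $\Lambda$. If $\beta/\lambda$ is irrational, the limit is $\Lambda$.

**Proof.** (a) Given $H$ and $Q$, Propositions 2 and 3 give

$$\|T\|_2\le C(1+H),\qquad \|Q'\|_2\le C\big(c_+H+\log(2+H)\big).$$

Averaging over $H$ gives the two bounds, and the limit when $c\le0$. When $c>0$, Propositions 4 and 5 and uniform integrability give $E[Q'\mid H,Q]/H\to c(\rho-1)$ along every sequence on which $H\to\infty$ and $\varphi(H)$ converges. The convergence is therefore uniform in $Q$, and we average over $H$ again.

(b) Since $Q'\ge1$, Eq. (13) bounds the conditional mean of $((1+H)/Q')^{1/5}$. Also $\Pr(1+H\le\varepsilon Q)\le\varepsilon$, and the first claim follows. For the second, $\Pr(H\ge h)\ge2^{-h}$ for integers $h$, and Eq. (13) applies with $h$ large.

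(c) These moment bounds make the logarithms uniformly integrable. Since $H/Q\Rightarrow Y$, Proposition 5 gives

$$E\log(Q'/Q)=\log c+E\log Y+Eg(\varphi(H))+o(1).$$

Proposition 4 and Eq. (7) now give the first claim.

Suppose that $\beta/\lambda$ is irrational. For real $t$ and integer $r\ne0$, Eq. (8) gives

$$\big|Ee^{i(t/Q+2\pi r\beta/\lambda)H}\big|=\big|1+Q\big(1-e^{i(t/Q+2\pi r\beta/\lambda)}\big)\big|^{-1}\to0.$$

Thus $\beta H/\lambda$ modulo 1 is asymptotically uniform and independent of $H/Q$. Modulo 1, $\varphi(H)$ equals $\beta H/\lambda+\log_\rho(H/Q)$ plus a nonrandom shift. It is therefore asymptotically uniform, and Eq. (12) gives the limit $\Lambda$. ∎

**Proof of Theorem L.3.** The condition $\beta<\beta_1$ is equivalent to $c_+(\rho-1)<1$. For $c>0$ and uniform $\varphi$, the nonconstant variable $cYW_\varphi$ has mean $c(\rho-1)$, and its logarithm has mean $\Lambda$. By Jensen's inequality $\Lambda<0$ at $\beta=\beta_1$, so $\beta_1<\beta_2$.

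Let $\ell_j$ be the number of adjusting choices in swing $j$. The level falls at most one step at a time, so $|X_n|\le\ell_j$ throughout that swing.

*Part (a).* By Proposition 6(a) and Hölder's inequality, there is $\varepsilon\in(0,1)$ with

$$\limsup_{Q\to\infty}E(Q'/Q)^{1+\varepsilon}<1.$$

Then $EQ'^{\,1+\varepsilon}\le\kappa Q^{1+\varepsilon}+C$ for some $\kappa<1$. So $EQ_j^{1+\varepsilon}$ and $E\ell_j^{1+\varepsilon}$ are bounded in $j$. Apart from the initial stretch, which is treated in the same way, the number of $n<N$ with $|X_n|>L$ is at most $\sum_{j\le N}\ell_j\mathbf 1\{\ell_j>L\}$. Its mean is at most $CNL^{-\varepsilon}$.

*Part (b).* Each uninterrupted stretch of a descent visits $[-L,L]$ at most $2L+1$ times. Each visit during an ascent ends the swing with probability at least $e^{-L-2}$. By Proposition 2, the number of visits per swing has a uniformly bounded conditional second moment. The martingale strong law then shows that the first $j$ swings contain $O(j)$ visits. Since $\ell_i\ge H_i$, it remains to show that $j^{-1}\sum_{i\le j}H_i\to\infty$.

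Choose $\kappa>1$ and $K$ such that $EQ'\ge\kappa Q$ for $Q\ge K$. For all $Q$ we then have

$$E(Q'-K)_+\ge\kappa(Q-K)_+,$$

and Proposition 6(b) gives $E(Q'-K)_+\ge p>0$. Hence $E[H_{i+r}\mid Q_i]\ge A_r:=p\kappa^{r-1}$ for every $r\ge1$.

Fix $r$. If $Q_i\le A_r$, the conditional second moment of $H_{i+r}$ is uniformly bounded. If $Q_i>A_r$, then $H_i$ dominates a geometric variable with mean $A_r$. In both cases one sufficiently large $M$ gives

$$E\Big[\sum_{h=0}^r\min(H_{i+h},M)\,\Big|\,Q_i\Big]\ge A_r/2.$$

The strong law for bounded martingale differences, applied to blocks of $r+1$ swings, yields

$$\liminf_j\frac1j\sum_{i\le j}H_i\ge\frac{A_r}{2(r+1)}.$$

Now let $r\to\infty$.

*Parts (c) and (d).* By Proposition 6, for $|z|\le1/10$ and uniformly in $Q$,

$$E(Q'/Q)^z=1+zE\log(Q'/Q)+O(z^2).$$

Suppose that $\limsup E\log(Q'/Q)<0$. There are then $z>0$, $\kappa<1$ and $K$ with $EQ'^z\le\kappa Q^z$ for $Q>K$. So $Q_j\le K$ infinitely often. On each such occasion $H_j<1$ with probability at least $1/(1+K)$, so this too happens infinitely often.

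Suppose instead that $\liminf E\log(Q'/Q)>0$. For some $z>0$ and every large $K$, $Q_j^{-z}$ is a supermartingale until $Q_j\le K$. From above $2K$, the chain therefore never returns to $[1,K]$ with probability at least $1-2^{-z}$. By Proposition 6(b), each visit to $[1,K]$ is the last with probability bounded away from zero. Hence $Q_j\to\infty$.

The increments of $\log Q_j$ have bounded conditional second moments. The martingale strong law gives $\liminf j^{-1}\log Q_j>0$, with limit $\Lambda$ in the irrational case. Finally, $\log((1+H_j)/Q_j)$ has a bounded second moment, so it is $o(j)$ almost surely. Proposition 6(c) determines which of the two cases applies. ∎

## Forced Trials

**Proof of Theorem M.1.** Let $V_N$ be the estimator at the start of block $N$. Because of the forced trial, the estimator $v$ on both choice trials and at the end of the block satisfies

$$me^{\beta X_N}\le v\le(1-m)V_N+e^{\beta X_N}. \tag{14}$$

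By the left inequality, the level falls with probability near 1 when it is high. So $E[e^{\beta X_{N+1}}\mid\text{past}]\le\kappa e^{\beta X_N}+C$ for some $\kappa<1$, and $Ee^{\beta X_N}$ is bounded. The right inequality then bounds $EV_N$.

Take $\theta=\min(\beta,\lambda/3)$. Consider a stay below level $b$ that begins at block $t$. After $j_t=\lceil\lambda^{-1}\log_+V_t+C_b\rceil$ blocks, Eq. (14) gives $v\le3e^{\beta b}/m$. For sufficiently negative $b$, the level then rises with probability so near 1 that the drift condition of Proposition 1 holds with $\kappa=e^{-\theta/2}$. Since $(e^\theta/\kappa)^{j_t}\le C(1+V_t)$, Proposition 1 bounds $Ee^{-\theta X_N}$. ∎
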